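# An Entropic Multiplier Function and Monotonicity in the Equation Approach to Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider the problem

$$\begin{cases}\text{minimize} & f(x),\quad x\in \mathbb R^n,\\ \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,\end{cases}\tag{1}$$

with Lagrangian $F(x,u)=f(x)+u^Tg(x)$. The equation approach eliminates the multiplier. One chooses a function $u(x)$, computed from the values and gradients at the single point $x$, and solves

$$\Phi(x)=\nabla_xF(x,u(x))=0.\tag{2}$$

Multiplier functions were used by Fletcher [9] and by Glad and Polak [10] to build exact penalty functions. System (2) was studied by Tapia [18] for equality constraints and by Hoa [11] for inequalities; see [3] for variational inequalities. Under a linear independence assumption, Hoa constructed a system whose zeros are exactly the critical points of (1). Its Jacobian is positive definite at a nondegenerate solution when the penalty constant is large.

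The global form of positive definiteness is monotonicity. This raises a question: *if (1) is convex, can system (2) be exact, Lipschitz continuous and monotone at the same time?*

The classical devices do not give all three properties from one evaluation. The subdifferential of a nonsmooth exact penalty is discontinuous, and smoothing it moves the solution. The gradient mapping [24] and the proximal mapping require a projection onto the feasible set or a subproblem involving the nonlinear constraints.

The usual multiplier functions fail even for $f(x)=x_1$ and $g(x)=(|x|^2-1)/2$ in the plane. With penalty constant $C$, both the effective multiplier of [11, (47)–(48)] and the multiplier of the linearized quadratic subproblem equal $(C(x_2-1)-x_1)_+$ up to second order terms near $x=(0,1)$. For $x'=x-\varepsilon(C+1,1)$ this gives

$$(\Phi(x')-\Phi(x))^T(x'-x)=-\varepsilon^2+O(\varepsilon^3),$$

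whatever the value of $C$.

We answer the question affirmatively, given a bound on one multiplier. Suppose that $\nabla f$ and the $\nabla g_i$ are Lipschitz continuous with constants $M_0>0$ and $M>0$, respectively. Fix $R>0$ and put

$$K=M_0+MR(1+\ln m).$$

We construct a function $u(x)$, depending on $M_0$, $M$ and $R$, and prove the following.

(a) *For convex $f$ and $g_i$, the map $\Phi$ is monotone, and even cocoercive with constant $1/(54K)$. It is strongly monotone if $f$ is strongly convex. If (1) has a solution with a multiplier satisfying $\sum u_i^*<R$, the zeros of $\Phi$ are exactly the solutions.* No constraint qualification is assumed. Neither $n$ nor the size or rank of $\nabla g$ enters the constants.

(b) *For $n>m$, the Lipschitz constant is optimal among monotone, exact first order multiplier functions, up to an absolute factor.* In particular, the factor $\ln m$ is necessary. For $n\ge2$, no monotone multiplier function is exact without a bound $R$.

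(c) *For $n\ge 2$, no penalty function built from local information is convex, differentiable and exact on the whole class in (a).* In this sense the equation approach achieves something that Fletcher's minimization approach cannot.

(d) *Without convexity, $\Phi$ is still globally Lipschitz.* Under the Mangasarian–Fromovitz condition and for large $R$, its flow preserves feasibility on compact sublevel sets. If the strong second order condition also holds for all multipliers, and $M_0$, $M$ are taken large, then $\Phi$ is strongly monotone near the solution.

The closest earlier result on monotonicity that we know concerns the safe flows of Allibhoy and Cortés [1], [2]. These are shown to be contracting for polyhedral constraints. They are locally Lipschitz under the Mangasarian–Fromovitz and constant rank conditions, and solutions of parametric quadratic programs need not be Lipschitz under the first condition alone [13], [17]. For convex minimization, optimal oracle complexity with linearized constraints is known [14, §2.3], [23], and we do not improve it. What is new in (a) is an inequality between two arbitrary points, which is what the theory of monotone operators requires.

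The construction combines three known ideas: a proximal weight that depends on the multiplier, as in the moving balls method [4]; entropic regularization [15], [20]; and dual regularization that vanishes with the residual [22] (compare [8, §6]).

Section 2 defines the multiplier function. Statement (a) is proved in Section 3, (d) in Section 4, (b) in Section 5 and (c) in Section 6. Section 7 gives algorithms.

**II. The multiplier function.** The Lipschitz assumptions above hold throughout. We write $|\cdot|$ for the Euclidean norm, $|u|_1=\sum|u_i|$, and $\nabla g(x)$ for the matrix with columns $\nabla g_i(x)$. A feasible point $x$ is *critical*, with multiplier $u\ge0$, if $\nabla_xF(x,u)=0$ and $u^Tg(x)=0$. An equality may be written as two inequalities, except where the Mangasarian–Fromovitz condition is assumed.

On the set $U=\{u\in\mathbb R^m : u\ge0,\ |u|_1\le R\}$ define

$$S(u)=M_0+M\sum_{i=1}^m u_i\Big(1+\ln\frac R{u_i}\Big),\qquad C(u)=9\sqrt{K\,S(u)},$$

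where a term with $u_i=0$ is zero. Both functions are continuous, concave and increasing in each variable. The maximum of $S$ is $K$, attained at $u_i=R/m$. Hence

$$9(M_0+M|u|_1)\le 9S(u)\le C(u)\le 9K.\tag{3}$$

DEFINITION 2.1. We let $u(x)$ be any maximizer over $U$ of

$$\Theta(x,u)=F(x,u)-\frac{|\nabla_xF(x,u)|^2}{2C(u)}.\tag{4}$$

We define $\Phi$ by (2) and put $d(x)=-\Phi(x)/C(u(x))$.

If $C$ were a constant and $u$ unconstrained, maximizing (4) would give the multiplier function (36) of [11]. Unlike [11], we do not ask for continuity of $u(x)$. Only $\Phi$ has to be regular.

Observe that $\Theta(x,u)=\min_d H(x,d,u)$, where

$$H(x,d,u)=F(x,u)+\nabla_xF(x,u)^Td+\tfrac12C(u)|d|^2 .$$

Thus $\Theta(x,\cdot)$ is concave, and finding $u(x)$ is a convex problem in $m$ variables that needs no further evaluation of $f$ or $g$. For $u,w\in U$ put

$$E(w,u)=\frac{(C(w)-C(u))^2}{2C(u)}+\frac92M\sum_{i:\,w_i>u_i}\frac{(w_i-u_i)^2}{w_i+u_i}.$$

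LEMMA 2.1. *Let $u=u(x)$ and $d=d(x)$. Then*

$$H(x,d,w)+\tfrac12|d|^2E(w,u)\le H(x,d,u)\qquad\text{for all }w\in U.\tag{5}$$

*If $d\ne0$, all $u_i$ are positive. If in addition $|u|_1<R$, then*

$$g(x)+\nabla g(x)^Td=-\tfrac12|d|^2\,\nabla C(u).\tag{6}$$

Proof. We omit the argument $x$. For $0<t<1$ let $u_t=u+t(w-u)$, and let $d_t$ minimize $H(\cdot,u_t)$. By concavity,

$$\Theta(u)\ge H(d_t,u_t)\ge(1-t)H(d_t,u)+tH(d_t,w)\ge(1-t)\Theta(u)+tH(d_t,w).$$

So $H(d_t,w)\le\Theta(u)=H(d,u)$. Letting $t\to0$, we see that $u$ maximizes $H(d,\cdot)$ on $U$. This is (5) when $d=0$.

Let $d\ne0$. If some $u_i$ were zero, the derivative of $H(d,\cdot)$ at $u$ towards $(R/m,\dots,R/m)$ would be $+\infty$. Hence all $u_i$ are positive, and $C$ is differentiable at $u$. The first order optimality condition gives (6) when $|u|_1<R$. In all cases it gives

$$H(d,w)+\tfrac12|d|^2D\le H(d,u),\qquad D=C(u)+\nabla C(u)^T(w-u)-C(w).$$

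Since $C^2=81KS$, we have the identity

$$2C(u)D=(C(w)-C(u))^2+81KM\sum_i\Big(w_i\ln\frac{w_i}{u_i}-w_i+u_i\Big).$$

Every term of the sum is nonnegative. For $w_i>u_i$ we have $\ln(w_i/u_i)\ge2(w_i-u_i)/(w_i+u_i)$, so that term is at least $(w_i-u_i)^2/(w_i+u_i)$. Together with $C(u)\le9K$ this yields $D\ge E(w,u)$. ∎

The next proposition shows that $\Phi$ does not depend on the choice of the maximizer, and that an approximate maximizer gives an approximate value of $\Phi$.

PROPOSITION 2.1. *For every $w\in U$,*

$$|\nabla_xF(x,w)-\Phi(x)|^2\le54K\big(\Theta(x,u(x))-\Theta(x,w)\big).$$

Proof. Let $u=u(x)$, $d=d(x)$ and $d_w=-\nabla_xF(x,w)/C(w)$. Then $\Theta(x,w)=H(x,d,w)-\frac12C(w)|d-d_w|^2$. By (5),

$$\Theta(x,u)-\Theta(x,w)\ge\tfrac12C(w)|d-d_w|^2+\frac{(C(w)-C(u))^2}{4C(u)}|d|^2 .$$

Apply the Cauchy inequality to $C(w)(d_w-d)+(C(w)-C(u))d$ and use $2C(w)+4C(u)\le54K$. ∎

Let $v(x)=\max\{0,g_1(x),\dots,g_m(x)\}$ and $\varphi(x)=f(x)+Rv(x)=\max_{w\in U}F(x,w)$.

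PROPOSITION 2.2. *We have $\Phi(x)=0$ if and only if some $u\in U$ satisfies*

$$\nabla_xF(x,u)=0,\qquad u^Tg(x)=Rv(x).\tag{7}$$

*In that case the solutions of (7) in $U$ are exactly the maximizers of (4). In particular, a feasible point is a zero of $\Phi$ if and only if it is critical with a multiplier in $U$.*

Proof. If $\Phi(x)=0$, then (5) with $d=0$ gives (7) for $u=u(x)$. Conversely, $\Theta(x,w)\le\varphi(x)$ for all $w\in U$, with equality exactly when $w$ satisfies (7). ∎

**III. The monotonicity theorem.** Fix two points $x$ and $x'=x+h$. Write $u,d,C,\Phi$ for $u(x),d(x),C(u(x)),\Phi(x)$, and use primes for the same objects at $x'$. In sums starting from $i=0$ we put $g_0=f$, $u_0=u_0'=1$, and $M_i=M$ for $i\ge1$. Define $\Delta_i=\nabla g_i(x')-\nabla g_i(x)$ and

$$B=\Delta_0^Th+\sum_{i=1}^m\Big[u_i\big(g_i(x')-g_i(x)-\nabla g_i(x)^Th\big)+u_i'\big(g_i(x)-g_i(x')+\nabla g_i(x')^Th\big)\Big],$$

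$$P=\sum_{i=0}^m\frac{u_i+u_i'}{2M_i}|\Delta_i|^2,$$

$$Q=\frac{C+C'}2|d-d'|^2+\frac12|d|^2E(u',u)+\frac12|d'|^2E(u,u').$$

The following lemma is the main step. It does not use convexity.

LEMMA 3.1. *We have*

$$(\Phi'-\Phi)^Th\ge B+\tfrac12(Q-P),\qquad |\Phi'-\Phi|^2\le27K\,Q.\tag{8}$$

Proof. Directly from the definitions,

$$(\Phi'-\Phi)^Th=B+(u'-u)^T(g(x')-g(x)).\tag{9}$$

Add (5) at $x$ with $w=u'$ to (5) at $x'$ with $w=u$. This gives

$$\begin{aligned}(u'-u)^T(g(x')-g(x))\ge{}&(u'-u)^T\big(\nabla g(x)^Td-\nabla g(x')^Td'\big)+\tfrac12(C'-C)(|d|^2-|d'|^2)\\&+\tfrac12|d|^2E(u',u)+\tfrac12|d'|^2E(u,u').\end{aligned}$$

We substitute the identities

$$\nabla g(x)(u'-u)=\Phi'-\Phi-\sum_{i=0}^mu_i'\Delta_i,\qquad \nabla g(x')(u'-u)=\Phi'-\Phi-\sum_{i=0}^mu_i\Delta_i,$$

$$\Phi'-\Phi=Cd-C'd'=\frac{C+C'}2(d-d')+\frac{C-C'}2(d+d').\tag{10}$$

The terms containing $|d|^2-|d'|^2$ cancel, and we obtain

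$$(\Phi'-\Phi)^Th\ge B+Q-\sum_{i=0}^m\Delta_i^Tz_i,\qquad z_i=u_i'd-u_id'.\tag{11}$$

Indices with $u_i=u_i'=0$ contribute nothing and are omitted. If $u_i'\ge u_i$, then

$$|z_i|\le(u_i'-u_i)|d|+\tfrac12(u_i+u_i')|d-d'|.$$

The Cauchy inequality and the relation $\frac29+\frac1{36}=\frac14$ give

$$\frac{|z_i|^2}{u_i+u_i'}\le\frac14\left(\frac92\,\frac{(u_i'-u_i)^2}{u_i+u_i'}|d|^2+9(u_i+u_i')|d-d'|^2\right).$$

If $u_i'<u_i$, the same bound holds with $|d'|^2$ in place of $|d|^2$. Multiply by $M_i$ and sum. By (3) and the definition of $E$,

$$\sum_{i=0}^m\frac{M_i|z_i|^2}{u_i+u_i'}\le\frac Q2 .$$

Therefore $\sum\Delta_i^Tz_i\le\sqrt{2P}\sqrt{Q/2}\le\frac12(P+Q)$. With (11), this proves the first inequality.

For the second, the Cauchy inequality applied to (10) gives

$$|\Phi'-\Phi|^2\le\Big(\frac{C+C'}2+C+C'\Big)\Big(\frac{C+C'}2|d-d'|^2+\frac{(C-C')^2}{4C}|d|^2+\frac{(C-C')^2}{4C'}|d'|^2\Big).$$

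The first factor is at most $27K$ and the second is at most $Q$. ∎

THEOREM 3.1. *Assume that $f,g_1,\dots,g_m$ are convex. Then for all $x,x',z\in\mathbb R^n$,*

$$(\Phi(x')-\Phi(x))^T(x'-x)\ge\frac12(\nabla f(x')-\nabla f(x))^T(x'-x)+\frac{|\Phi(x')-\Phi(x)|^2}{54K},\tag{12}$$

$$\varphi(x+d(x))\le\varphi(z)+\Phi(x)^T(x-z).\tag{13}$$

*If (1) has a critical point with a multiplier $u^*$ satisfying $|u^*|_1<R$, then the zeros of $\Phi$ are exactly the solutions of (1).*

Proof. A convex function with $M_i$-Lipschitz gradient satisfies [14, Theorem 2.1.5]

$$g_i(x')-g_i(x)-\nabla g_i(x)^Th\ge\frac{|\Delta_i|^2}{2M_i},$$

and likewise with the two points exchanged. Hence $B\ge P$ and $B\ge\Delta_0^Th$. By (8), $(\Phi'-\Phi)^Th\ge\frac12B+\frac12Q$, and (12) follows.

For $w\in U$, the gradient of $F(\cdot,w)$ has Lipschitz constant at most $C(w)$. So (5) gives

$$F(x+d,w)\le H(x,d,w)\le H(x,d,u)\le F(x,u)\le F(z,u)+\Phi^T(x-z).$$

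Maximizing over $w$ and using $F(z,u)\le\varphi(z)$, we get (13).

Condition (7) says that $0\in\partial\varphi(x)$. Thus the zeros of $\Phi$ are the minimizers of $\varphi$. If $f^*$ is the optimal value of (1), then

$$\varphi(x)\ge F(x,u^*)+(R-|u^*|_1)v(x)\ge f^*+(R-|u^*|_1)v(x).\tag{14}$$

So these minimizers are the solutions of (1). ∎

The objective need not come from a potential.

PROPOSITION 3.1. *Let the $g_i$ be convex. Replace $f(x)$ in (4) by $0$, and replace $\nabla f$ by a map $V$ such that*

$$(V(x')-V(x))^T(x'-x)\ge|V(x')-V(x)|^2/M_0\quad\text{for all }x,x'.$$

*Then (12) holds with $V$ in place of $\nabla f$. If there is a critical point $x^*$ with $|u^*|_1<R$, the zeros of $\Phi$ are exactly the feasible points $x$ such that $V(x)^T(z-x)\ge0$ for all feasible $z$.*

Proof. The proofs of (12) and Proposition 2.2 are unchanged. If $\Phi(x)=0$, then (9) for the pair $x^*,x$ gives $0\ge(R-|u^*|_1)v(x)$. So $x$ is critical, and hence solves the variational inequality.

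Conversely, a solution $x$ satisfies $(V(x)-V(x^*))^T(x-x^*)\le0$, so $V(x)=V(x^*)$. Then $x$ and $x^*$ minimize the same linear function over the feasible set, and $u^*$ is a multiplier at $x$ too. ∎

**IV. Problems without convexity.** In this section $f$ and $g_i$ need not be convex.

THEOREM 4.1. *The map $\Phi$ is Lipschitz continuous on $\mathbb R^n$ with constant $56K$.*

Proof. We have $|B|\le K|h|^2$ and $P\le K|h|^2$. By (8),

$$\frac{|\Phi'-\Phi|^2}{54K}\le\frac Q2\le|\Phi'-\Phi|\,|h|+\frac32K|h|^2.\tag{15}$$

Solving this quadratic inequality gives the claim. ∎

The Mangasarian–Fromovitz condition at a feasible point $x$ means that no $w\ge0$ with $|w|_1=1$ satisfies both $\nabla g(x)w=0$ and $w^Tg(x)=0$.

THEOREM 4.2. *Suppose that $X=\{x: g(x)\le0,\ f(x)\le\alpha\}$ is nonempty and compact, and that the Mangasarian–Fromovitz condition holds on $X$. Then for all large $R$ the following is true. The zeros of $\Phi$ in $X$ are the critical points in $X$. Every solution of $\dot x=-\Phi(x)$ starting in $X$ stays in $X$, satisfies $\frac d{dt}f(x)\le-\frac12|\Phi(x)|^2$, and accumulates only at critical points.*

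Proof. By compactness there are $p,\sigma>0$ such that

$$|\nabla f(x)|\le p,\qquad |\nabla g(x)w|^2-w^Tg(x)\ge\sigma$$

for $x\in X$, $w\ge0$, $|w|_1=1$. Every multiplier at a point of $X$ therefore satisfies $|u|_1\le p/\sqrt\sigma$. The first claim follows from Proposition 2.2.

For the same $x$ and $w$, (3) gives

$$\Theta(x,Rw)\le f(x)-\sigma\min\Big\{R,\frac{R^2}{36K}\Big\}+\frac{p^2}{18M_0},\qquad\Theta(x,0)\ge f(x)-\frac{p^2}{18M_0}.$$

Since $K$ grows linearly in $R$, we have $|u(x)|_1<R$ on $X$ for large $R$.

Let $x\in X$ and $\Phi(x)\ne0$. The components of $\nabla C(u)$ are positive, so (6) gives $\nabla g_i(x)^Td<0$ for each active constraint. Concavity gives $u^T\nabla C(u)\le C$. By (6) again,

$$\nabla f(x)^Td=-C|d|^2+\tfrac12|d|^2u^T\nabla C(u)+u^Tg(x)\le-\tfrac12C|d|^2.$$

As $-\Phi=Cd$, the objective decreases at the stated rate and every active constraint decreases strictly. Solutions are unique by Theorem 4.1, so none can leave $X$. Finally, $|\Phi(x(t))|^2$ is integrable and uniformly continuous, and hence tends to zero. ∎

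The next theorem is a counterpart of [11, Proposition 2.2] without linear independence or strict complementarity.

THEOREM 4.3. *Let $f,g$ be twice continuously differentiable near a critical point $x^*$ at which the Mangasarian–Fromovitz condition holds. Suppose that, for every multiplier $u$, the matrix $\nabla^2_{xx}F(x^*,u)$ is positive definite on*

$$\{y:\nabla g_i(x^*)^Ty=0\text{ whenever }u_i>0\}.$$

*Let $R$ exceed $|u|_1$ for all multipliers. If the bounds $M_0$ and $M$ are chosen large enough, then $\Phi$ is strongly monotone in a neighborhood of $x^*$.*

Proof. The multiplier set $U^*$ is compact. Finsler's lemma and a finite covering give $\rho,\sigma>0$ such that

$$\nabla^2_{xx}F(x^*,u)+\rho\sum_{i=1}^m u_i^2\,\nabla g_i(x^*)\nabla g_i(x^*)^T\succeq4\sigma I\qquad(u\in U^*).\tag{16}$$

Let $G$ bound the $|\nabla g_i|$ near $x^*$. Take $M_0$ and $M$ so large that $P\le2\sigma|h|^2$ and $9M_0\ge4\rho R^2G^2$.

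By Proposition 2.2, the maximizers of $\Theta(x^*,\cdot)$ form $U^*$. Hence $u(x)$ approaches $U^*$ and $d(x)\to0$ as $x\to x^*$. Near $x^*$ we thus have $|u(x)|_1<R$, and by (7) every zero of $\Phi$ is critical. A critical point satisfying the Mangasarian–Fromovitz condition, and the second order sufficient condition for all multipliers, is an isolated critical point [17]. So $d(x)\ne0$ for $x\ne x^*$ near $x^*$.

Fix such an $x$ and let $h\to0$. The constants implied by $O(\cdot)$ below do not depend on $x$. By (15) and Theorem 4.1, $Q=O(|h|^2)$. Consequently

$$|d'-d|+|d|\,|u'-u|+|d|\,|C'-C|=O(|h|).\tag{17}$$

Equation (6) holds at $x$ and $x'$. Its $i$-th right-hand side is a constant times $|d|^2\ln(R/u_i)/C$. Subtract the two equations and multiply by $u_i$. Using (17) and $u_i\ln(R/u_i)\le R$, we find

$$u_i\nabla g_i(x)^T(h+d'-d)=O(|d|\,|h|).$$

Since $Q\ge9M_0|d'-d|^2$, it follows that

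$$\rho\sum_{i=1}^m\big(u_i\nabla g_i(x)^Th\big)^2\le\tfrac12Q+O(|d|^2|h|^2).$$

Also $B=h^T\nabla^2_{xx}F(x,u)h+o(|h|^2)$. For $x$ close enough to $x^*$, (8) and (16) now give $(\Phi'-\Phi)^Th\ge\sigma|h|^2$ for all small $h$. Integration along segments completes the proof. ∎

**V. Optimality of the constants.** We now consider arbitrary multiplier functions that use the same information as ours.

DEFINITION 5.1. A *rule* is any function that assigns a vector $u\ge0$ to the data $(x,f(x),\nabla f(x),g(x),\nabla g(x))$. Consider all convex problems (1) with the given $n,m,M_0,M$. The rule is *monotone* if the map (2) is monotone for each of them. It is *exact up to $R$* if (2) vanishes at every critical point that has a multiplier with $|u^*|_1<R$.

No continuity of the rule is assumed. By Proposition 2.2 and Theorem 3.1, Definition 2.1 gives a monotone rule that is exact up to $R$ and has Lipschitz constant at most $54K$.

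Replacing $g$ by $g/M$, $u$ by $Mu$ and $R$ by $MR$, we may assume in the proofs that $M=1$.

LEMMA 5.1. *Let $M=1$ and let the rule be monotone. Let $e$ be a unit vector, and let $f$ and the $g_j$, $j\ne i$, be affine and constant along $e$. Let $a,a'$ be orthogonal to $e$, with $|a'-a|\le\delta$, and let $0<\varepsilon\le\delta$. Put $x'=x+4\delta^2\varepsilon^{-1}e$. Prescribe the value and gradient of $g_i$ as*

$$(\gamma,\ a-\varepsilon e)\ \text{ at }x,\qquad(\gamma-3\delta^2,\ a'-\tfrac12\varepsilon e)\ \text{ at }x'.$$

*Then the multipliers assigned at these points satisfy $u_i'\le2u_i$.*

Proof. We use the interpolation theorem of [19]. Triples $(x_k,\gamma_k,a_k)$ are the points, values and gradients of a convex function with 1-Lipschitz gradient if and only if

$$\gamma_k-\gamma_l-a_l^T(x_k-x_l)\ge\tfrac12|a_k-a_l|^2\qquad\text{for all }k,l.$$

For our two points both left-hand sides equal $\delta^2$, and the right-hand side is at most $\frac58\delta^2$. So a single admissible $g_i$ has both sets of data. Monotonicity along $e$ gives $-\frac12\varepsilon u_i'+\varepsilon u_i\ge0$. ∎

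THEOREM 5.1. *Let $n>m$. Suppose that a monotone rule is exact up to $R$, and that (2) has Lipschitz constant at most $\Lambda$ for every problem of the class. Then*

$$\Lambda\ge\frac{MR(1+\ln m)}{28}\qquad\text{and}\qquad\Lambda\ge\frac K{29}.$$

Proof. Let $e_0,\dots,e_m$ be orthonormal, with coordinates $s,t_1,\dots,t_m$. Fix an integer $N\ge1$ and numbers $0<\lambda<R$, $0<\varepsilon\le2/N$. Start with

$$f=-\lambda s,\qquad g_j=\tfrac12(s^2-1)-\varepsilon t_j\quad(j=1,\dots,m).$$

The component $e_0^T\Phi$ equals $-\lambda$ at the origin and $-\lambda-|u(x^0)|_1$ at $x^0=-e_0$. Hence $|u(x^0)|_1\le\Lambda$, and $u_i(x^0)\le\Lambda/m$ for some $i$.

Replace each $g_j$, $j\ne i$, by its linearization $-(s+1)-\varepsilon t_j$ at $x^0$. This does not change $u(x^0)$. At $x^0$ the data of $g_i$ are $(0,-e_0-\varepsilon e_i)$.

Apply Lemma 5.1 $N$ times with $e=e_i$ and $\delta=2/N$, moving $a$ from $-e_0$ to $e_0$ in equal steps. We reach a point $\bar x\in x^0+\mathbb Re_i$ at which the data of $g_i$ are

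$$(-12/N,\ e_0-\eta e_i),\qquad\eta=2^{-N}\varepsilon,$$

and at which the rule assigns $\bar u_i\le2^N\Lambda/m$. These are the data at $\bar x$ of the function

$$g_i(x)=e_0^T(x-x^*)+\tfrac12\big(e_i^T(x-x^*)\big)^2,\qquad x^*=\bar x+\Big(\frac{12}N+\frac{\eta^2}2\Big)e_0+\eta e_i .$$

For this last problem, $x^*$ is feasible and critical, with the single nonzero multiplier $\lambda$. So $\Phi(x^*)=0$, and

$$\lambda-2^N\Lambda/m\le-e_0^T\Phi(\bar x)\le\Lambda|\bar x-x^*|.$$

Letting $\varepsilon\to0$ and $\lambda\to R$, we obtain

$$R\le\Lambda\Big(\frac{2^N}m+\frac{12}N\Big).$$

Take $N=\lfloor\ln m\rfloor+1$. Then $12/N\le24/(1+\ln m)$ and $2^N/m\le2m^{\ln2-1}\le4/(1+\ln m)$. This proves the first bound.

The problem with $f=M_0|x|^2/2$ and $g_j\equiv-1$ gives $\Lambda\ge M_0$. The second bound follows. ∎

The system in [11] is exact whatever the size of the multipliers. The next theorem shows that this property is incompatible with monotonicity.

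THEOREM 5.2. *For $n\ge2$, no monotone rule is exact up to $R$ for all $R$.*

Proof. Take $f=-e_0^Tx$ and $g_j\equiv-1$ for $j>1$, with $e_0,e_1$ orthonormal. Let $u_1^0$ be the multiplier assigned at the origin when $g_1$ has the data $(4,e_0-e_1)$. Let $0<\alpha<1$. By Lemma 5.1 with $\delta=\varepsilon=1$, the data $(1,\alpha e_0-\frac12e_1)$ at $\bar x=4e_1$ receive a multiplier $\bar u_1\le2u_1^0$.

These are the data of

$$g_1(x)=\alpha e_0^T(x-x^*)+\tfrac12\big(e_1^T(x-x^*)\big)^2,\qquad x^*=\bar x-\frac7{8\alpha}e_0+\frac12e_1 .$$

The point $x^*$ is critical, so exactness gives $\Phi(x^*)=0$. By monotonicity,

$$0\le\Phi(\bar x)^T(\bar x-x^*)=-\frac7{8\alpha}+\frac98\bar u_1 .$$

Thus $u_1^0\ge7/(18\alpha)$ for every $\alpha\in(0,1)$, which is impossible. ∎

**VI. Comparison with the minimization approach.** Bertsekas [5] showed that exact penalties formed from the values of $f$ and $g$ are in general nondifferentiable. Fletcher's approach restores differentiability by using derivatives of the data. We show that convexity is then lost, however many derivatives are used.

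Let $n\ge2$ and consider the single constraint $x_1\le0$. Let $\mathcal F$ be the set of $C^\infty$ objectives with $\frac12I\preceq\nabla^2f\preceq\frac32I$ whose optimal multiplier is less than 1. Theorem 3.1 applies to all of them with the same constants.

THEOREM 6.1. *There is no assignment of a function $W_f:\mathbb R^n\to\mathbb R$ to each $f\in\mathcal F$ such that*

(i) *$W_f(x)=W_{\tilde f}(x)$ whenever $f$ and $\tilde f$ agree near $x$;*

(ii) *each $W_f$ is convex and differentiable;*

(iii) *the only minimizer of $W_f$ is the constrained minimizer of $f$.*

Proof. Suppose such an assignment exists. The quadratics $f(y)=\frac12|y-z|^2+b$ with $z_1<1$ belong to $\mathcal F$. Put $\Pi(x,z,t)=W_f(x)$, where $b$ is chosen so that $f(x)=t$.

We first show that $\Pi$ does not depend on $z$. Fix $x,z,t$ and the corresponding $f$. Let $\chi$ be a smooth function, equal to 1 near the origin, with compact support in the open unit ball. For small $(\zeta,\tau)\ne0$ put $\delta=A(|\zeta|+\sqrt{|\tau|})$ and

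$$\tilde f(y)=f(y)+\chi\Big(\frac{y-x}\delta\Big)\big(\tau-\zeta^T(y-x)\big).$$

If the constant $A$ is large, the Hessian changes by at most $\frac12$. The gradient changes by $O(\delta)$, and so do the solution and its multiplier. Hence $\tilde f\in\mathcal F$ for small $\delta$.

By (i), $W_{\tilde f}(x)=\Pi(x,z+\zeta,t+\tau)$, while $W_{\tilde f}=W_f$ at distance at least $\delta$ from $x$. For a unit vector $e$, convexity of $W_{\tilde f}$ gives

$$2W_f(x+\delta e)-W_f(x+2\delta e)\le W_{\tilde f}(x)\le\tfrac12\big(W_f(x+\delta e)+W_f(x-\delta e)\big).$$

Both bounds equal $W_f(x)+o(\delta)$, because $W_f$ is differentiable. Therefore

$$\Pi(x,z+\zeta,t+\tau)-\Pi(x,z,t)=o\big(|\zeta|+\sqrt{|\tau|}\big).$$

So $\Pi$ is independent of $z$ and continuous in $t$. We write it as $\Pi(x,t)$.

Now let $x_1=0$, and let $e_1$ be the first coordinate vector. For $z=x+\lambda e_1$ with $0<\lambda<1$, the constrained minimizer is $x$, and $f(x+se_1)=f(x)-\lambda s+s^2/2$. Taking $\lambda=\frac14$ and $f(x)=t$, we get from (ii) and (iii)

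$$\Pi\big(x+se_1,\ t-\tfrac s4+\tfrac{s^2}2\big)=\Pi(x,t)+o(s).$$

Taking $\lambda=\frac34$ and $f(x)=t+\frac s2$, we see from (iii) that the same quantity is at least $\Pi(x,t+\frac s2)$. Thus

$$\Pi(x,t+\tfrac s2)\le\Pi(x,t)+o(s)$$

for all $t$ and for both signs of $s$. A continuous function with this property is constant in $t$.

All the quadratics therefore give the same restriction of $W_f$ to the hyperplane $x_1=0$. By (iii), every point of that hyperplane is the unique minimizer of this restriction. This is impossible for $n\ge2$. ∎

**VII. Algorithms and conclusion.** Assume that (1) is convex and has a critical point with $|u^*|_1<R$. Let $\mu\ge0$ be a modulus of strong convexity of $f$, and put

$$T(x)=x-\frac{\Phi(x)}{54K},\qquad q=\sqrt{1-\frac\mu{54K}}.$$

Each evaluation of $T$ needs the values and gradients at one point.

THEOREM 7.1. *The fixed points of $T$ are the solutions of (1), and $|T(x')-T(x)|\le q|x'-x|$. Any two solutions of $\dot x=-\Phi(x)$ satisfy*

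$$|x'(t)-x(t)|\le e^{-\mu t/2}|x'(0)-x(0)|.$$

*The iteration*

$$x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}\Big(x^k-\frac{\Phi(x^k)}{27K}\Big)$$

*converges to the solution $x^*$ nearest to $x^0$, and*

$$|\Phi(x^k)|\le\frac{54K|x^0-x^*|}{k+1}.$$

Proof. The first claims follow from Theorem 3.1 by expanding the squared distances. Inequality (12) also shows that $N=I-\Phi/(27K)$ is nonexpansive. For a nonexpansive map with a fixed point, the displayed Halpern iteration converges to the nearest fixed point [21] and satisfies $|x^k-N(x^k)|\le2|x^0-x^*|/(k+1)$ [12]. ∎

By (13) and (14), the residual $|\Phi(x^k)|$ controls both the objective gap and the infeasibility at $x^k+d(x^k)$. Theorem 7.1 also holds for the variational inequalities of Proposition 3.1, with $\mu$ the modulus of strong monotonicity of $V$.

For $\mu>0$ we can add the generalized Newton step of [16]. Below, $\partial\Phi$ is Clarke's generalized Jacobian.

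ALGORITHM

Step 0: Choose $x^0\in\mathbb R^n$ and set $k:=0$.

Step 1: If $\Phi(x^k)=0$, stop. Otherwise choose $J_k\in\partial\Phi(x^k)$ and set $z^k=x^k-J_k^{-1}\Phi(x^k)$.

Step 2: Let $x^{k+1}$ be whichever of $z^k$ and $T(x^k)$ has the smaller value of $|\Phi|$. Set $k:=k+1$ and go to Step 1.

THEOREM 7.2. *Let $\mu>0$. The algorithm is well defined for every $x^0$, and $|\Phi(x^{k+1})|\le q|\Phi(x^k)|$. If $f$ and $g$ are real analytic near the solution $x^*$, the algorithm terminates or converges Q-superlinearly.*

Proof. By (12), $y^TJ_ky\ge\frac\mu2|y|^2$ for all $y$, so $\|J_k^{-1}\|\le2/\mu$. Moreover,

$$|\Phi(T(x))|=54K|T(x)-T(T(x))|\le q|\Phi(x)|,\qquad |x-x^*|\le\frac2\mu|\Phi(x)|.$$

This proves global linear convergence.

For analytic data, the graph of $\Phi$ over a small box around $x^*$ is definable in the o-minimal structure generated by restricted analytic functions and the exponential [7]. A definable Lipschitz map is semismooth [6], so

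$$\Phi(x^k)-J_k(x^k-x^*)=o(|x^k-x^*|).$$

Hence $|z^k-x^*|=o(|x^k-x^*|)$, and

$$|x^{k+1}-x^*|\le\frac2\mu|\Phi(z^k)|\le\frac{108K}\mu|z^k-x^*|.\qquad∎$$

The same argument gives local Q-superlinear convergence of the Newton steps for analytic nonconvex problems satisfying the hypotheses of Theorem 4.3.

Compared with [11], the cost of these results is that $u(x)$ requires a concave maximization instead of a linear system, and that the bounds $M_0$, $M$ and $R$ must be supplied. We have made no numerical tests. We do not know whether the factor $\ln m$ is necessary when $n$ is fixed and $m\to\infty$.
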